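\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem*{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem*{problem*}{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\poly}{poly}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A short proof that quantum Hamiltonians\\
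can be learned efficiently at any temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bakshi, Liu, Moitra, and Tang~\cite{BLMT24} proved that the $m$ coefficients of
a low-intersection Hamiltonian can be learned from its Gibbs state in polynomial
time, at every constant inverse temperature $\beta$. We give a short proof of
their theorem. Our algorithm keeps a guess for the coefficients, extracts one bit
from each copy of the state, and moves one coefficient up or down according to
that bit. The guess drifts toward the truth because of an identity that follows
from the Cauchy--Riemann equations on a strip. The proof uses no polynomial
approximation, sum-of-squares relaxation, or quantum Gibbs sampler.

The argument also improves the bound. On every interaction graph of bounded
degree, $O(m^6e^{O(\beta^2)}/(\beta\eps)^2)$ copies suffice for error $\eps$, and
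the running time is polynomial in this number.
\end{abstract}

\section{Introduction}

The equilibrium state of a quantum system determines its interactions, and
\emph{Hamiltonian learning} is the task of recovering them by measurement. The
system has $n$ qubits and a Hamiltonian $H=\sum_{a=1}^m\lambda_aE_a$. Each term
$E_a$ is a known Pauli matrix that acts on a bounded number of qubits and overlaps
a bounded number of other terms. Such an $H$ is called \emph{low-intersection}.
The qubits need not lie on a lattice. At inverse temperature $\beta$, the
equilibrium state is the Gibbs state
\[
  \rho=e^{-\beta H}/Z,\qquad Z=\tr e^{-\beta H}.
\]

\begin{problem*}[Hamiltonian learning, Problem~\ref{prob:main} (informal)]
From the terms $E_a$, the value of $\beta$, and copies of $\rho$, determine every
$\lambda_a\in[-1,1]$ to within $\eps$.
\end{problem*}

\paragraph{Motivation.}
For classical spins, this problem has efficient solutions that can be taught in a
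lecture. They compare the probability of a configuration before and after one spin
is flipped, so that $Z$ cancels. The quantum problem, which arises in checking
what a simulator really implements, has required far more machinery at low
temperature. We would like to know how much of it noncommutativity forces on us.

\paragraph{Prior work.}
Anshu, Arunachalam, Kuwahara, and Soleimanifar~\cite{AAKS20} obtained polynomial
sample complexity on lattices, without an efficient algorithm. Haah, Kothari, and
Tang~\cite{HKT22} gave an optimal algorithm for small $\beta$. The first
polynomial-time algorithm for every constant $\beta$ is due to Bakshi, Liu, Moitra,
and Tang~\cite{BLMT24}, and costs $\poly(m)\cdot(1/\eps)^{e^{O(\beta)}}$. They
build a special polynomial approximation to the exponential, turn it into
constraints on nested commutators, and analyze a sum-of-squares relaxation of those
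constraints. With a better polynomial, Narayanan~\cite{Nar24} lowered the exponent
of $1/\eps$ to $O(\beta^2)$.

A second line of work avoids sum-of-squares. Chen, Anshu, and Nguyen~\cite{CAN25}
search locally over candidate Hamiltonians, using tests built from operator Fourier
transforms. Their bounds are nearly optimal in $n$ and $\eps$ on lattices, but
exponential in $\poly(1/\eps)$ on general graphs. Bergamaschi~\cite{Ber26} tests
whether $\rho$ is stationary under the Gibbs sampler~\cite{CKG23} of a candidate.
Yang~\cite{Yan26} feeds this test into stochastic gradient descent, and needs only
$\widetilde O(e^{O(\beta)}\eps^{-2}\log n)$ copies. These last two algorithms are
conceptually the simplest we know. Their guarantees are for lattices, and their
proofs rest on the construction and locality of the sampler and on a formula for
its entropy production~\cite{BCV25}.

\begin{question}
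Does the theorem of~\cite{BLMT24}, for all low-intersection Hamiltonians, have a
short proof from first principles?
\end{question}

\subsection{Our results}

We give such a proof.

\begin{theorem}[Learning with one bit per copy, Theorem~\ref{thm:main} (informal)]
\label{thm:informal}
For every $\beta>0$, the coefficients of a low-intersection Hamiltonian can be
learned to error $\eps$, with probability $1-\delta$, from
\[
  N=O\Big(\frac{m^6e^{O(\beta^2)}}{\beta^2\eps^2}\log\frac1\delta\Big)
\]
copies of its Gibbs state and in time $N^{O(1)}$.
\end{theorem}

The main theorem of~\cite{BLMT24} follows with its stated sample and time bounds
(Corollary~\ref{cor:blmt}). In addition, the exponent of $1/\eps$ no longer depends
on $\beta$. To our knowledge, efficient low-temperature algorithms with this
property were previously known only for lattices or commuting terms.

\begin{remark}[On high temperature]
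Theorem~\ref{thm:informal} uses no earlier result on learning. For $\beta$ below a
constant, the statement in~\cite{BLMT24} incorporates the sharper bound
of~\cite{HKT22} by running that algorithm instead. Corollary~\ref{cor:blmt} does the
same.
\end{remark}

\begin{remark}[On measurements]
Like those of~\cite{CAN25,Ber26,Yan26} for lattices, our algorithm chooses its
measurements adaptively. Each one is a polynomial-size circuit on a single copy of
$\rho$, and its gates count toward the running time. The algorithm
of~\cite{BLMT24} needs only nonadaptive Pauli measurements. That feature is not
part of their theorem, and we do not recover it.
\end{remark}

\subsection{Technical overview}

Let $G=\sum_a\mu_aE_a$ be a guess for $H$. We look for a vector that can be measured
without knowing $\lambda$, and whose inner product with $\lambda-\mu$ is positive.
Small steps along such a vector bring $\mu$ closer to $\lambda$.

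\paragraph{Starting from the classical case.}
Suppose that $H$ and $G$ are diagonal. Let $P$ flip one spin, taking $x$ to $x'$,
and let $h(x)$ and $g(x)$ be the resulting changes in $H$ and $G$. Pairing $x$ with
$x'$ gives
\[
  \sum_x\rho(x)\,e^{-\beta g/2}(h-g)
  =\sum_x\sqrt{\rho(x)\rho(x')}\,(h-g)\sinh\frac{\beta(h-g)}2\ \ge\ 0 .
\]
Since $h-g$ is linear in $\lambda-\mu$, the left side is an inner product of the
desired kind. The vector is the descent direction for the interaction screening
objective of Vuffray, Misra, Lokhov, and Chertkov~\cite{VMLC16}. In operator
notation the left side is $\tr(\rho B^\dagger[H-G,B])$, where
$B=e^{-\beta G/4}Pe^{\beta G/4}$.

\paragraph{Getting positivity from a holomorphic function.}
When $H$ and $G$ do not commute, there are no configurations to pair. Instead, for a
Hermitian $A$ in the role of $P$, consider
\[
  \Phi(z)=\rho^{1/4}e^{-\ii zH}e^{\ii zG}Ae^{-\ii zG}e^{\ii zH}\rho^{1/4}.
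\]
This function is constant if $G=H$. At $z=\ii\beta/4$, the quantity
$\ii\tr(\Phi^\dagger\Phi')$ is the screening expression above, and it remains
measurable along the horizontal line through that point. By Green's theorem, a
weighted integral along this line equals a weighted integral of $\norm{\Phi'}_F^2$
over a strip. So the classical rule still works once it is averaged over real time.

\paragraph{Smoothing the spin flip.}
At low temperature, $\norm B$ can grow with the system size. We therefore take $A$
to be the average of $e^{\ii sG}Pe^{-\ii sG}$ over a Gaussian time $s$ of small
constant variance. Imaginary time then turns into a random phase and a factor
$e^{O(\beta^2)}$, so a Hadamard test does the measuring. Since $s$ is small,
$[H-G,A]$ is close to $[H-G,P]$, from which a wrong coefficient can be read off. The
three-lines theorem shows that the factors $\rho^{1/4}$ in $\Phi'(0)$ shrink this
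signal by at most $e^{O(\beta)}$.

\subsection{Further related work}

\paragraph{The closest argument.}
Our outline is the one found in Yang's paper~\cite{Yan26}. That paper shows that a
measurable vector field points toward $\lambda$, using a filter of
temperature-independent bandwidth, a Lieb--Robinson bound, and a Pauli twirl. It then
runs projected stochastic gradient descent and takes medians. The difference lies in
the vector field and the reason for its positivity. In~\cite{Ber26,Yan26} the field
is the drift of a detailed-balanced Lindbladian, which has a continuum of jump
operators and a coherent correction. Positivity comes from the Fisher information
formula of Bergamaschi, Chen, and Vazirani~\cite{BCV25}.

Our identity~\eqref{eq:green} is a relative of that formula, but it concerns one
arbitrary Hermitian matrix and takes a few lines to prove. As a result, there is no
Lindbladian to construct, localize, or simulate, and no decomposition into
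frequencies to undo. Our estimator is unbiased and we never truncate in space, so
the growth of the graph plays no role. On lattices, the bounds
of~\cite{CAN25,Ber26,Yan26} are much better than ours in $m$, and
\cite{Ber26,WYC26,Yan26} also handle metastable states.

\paragraph{Borrowed tools.}
Gaussian smoothing is the classical way to produce analytic elements of an operator
algebra~\cite{BR87}, and it is used to control imaginary time in~\cite{CR25,CAN25}.
The principle that a Gibbs state cannot hide a local operator goes back
to~\cite{AAKS20}. Versions for the norm that we use appear in~\cite{CAN25,Yan26},
and Pauli averaging is used for this purpose in~\cite{CD26} as well.
Lemma~\ref{lem:ident} is another such version. The locality bounds in
Section~\ref{sec:locality} and the analysis of the step sizes (see~\cite{NJLS09})
are standard, and we include their proofs.

\paragraph{Other ways around the partition function.}
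Energy--entropy inequalities give a semidefinite program with a proven convergence
rate for commuting Hamiltonians~\cite{AFFS24}. Quantum score matching gives an
efficient algorithm at high temperature~\cite{DL26}.

\section{Background}

We write $\norm X$ for the operator norm, $\norm X_F$ for the Frobenius norm, and
\[
  \norm X_\rho=\norm{\rho^{1/4}X\rho^{1/4}}_F .
\]
A \emph{Pauli matrix} is a tensor product of matrices from
$\{I,\sigma_x,\sigma_y,\sigma_z\}$, and its \emph{support} is the set of qubits where
the factor is not $I$. Any two Pauli matrices commute or anticommute.

\subsection{Hamiltonians and guesses}

\begin{definition}[Low-intersection Hamiltonian]\label{def:ham}
We consider $H=\sum_{a=1}^m\lambda_aE_a$, where $\lambda\in[-1,1]^m$ and the $E_a$
are distinct non-identity Pauli matrices, each supported on at most $k$ qubits. We
write $a'\sim a$ if $a'\ne a$ and the supports of $E_a$ and $E_{a'}$ meet. Every $a$
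has at most $d$ such neighbors.
\end{definition}

Put $\Delta=d+1$, so that at most $\Delta$ terms act on any qubit. We discard qubits
on which no term acts, so $n\le km$. Implicit constants may depend on $k$ and $d$,
but the degree of every $\poly(\cdot)$ below is absolute.

A \emph{guess} is a vector $\mu\in[-1,1]^m$. Given a guess, we write
\[
  G=\sum_a\mu_aE_a,\qquad v=\lambda-\mu,\qquad D=H-G=\sum_av_aE_a,
\]
and $X(z)=e^{\ii zG}Xe^{-\ii zG}$ for a matrix $X$ and a complex time $z$.

\subsection{Bounds on commutators}\label{sec:locality}

Define the seminorm $\Lambda(X)=\sum_a\norm{[E_a,X]}$. It satisfies
$\norm{[D,X]}\le\norm v_\infty\Lambda(X)$.

\begin{lemma}[Real time; a form of the Lieb--Robinson bound~\cite{LR72}]
\label{lem:real}
For every matrix $X$ and real $t$, we have
$\Lambda(X(t))\le e^{2\Delta\abs t}\Lambda(X)$.
\end{lemma}

\begin{proof}
Replacing $G$ by $-G$ if necessary, assume $t\ge0$. Let $C_a(t)=[E_a,X(t)]$. The
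matrix $G_a=G-\sum_{a'\sim a}\mu_{a'}E_{a'}$ commutes with $E_a$, so
\[
  \frac{\mathrm d}{\mathrm dt}C_a=\ii[E_a,[G,X(t)]]
  =\ii[G_a,C_a]+\ii\sum_{a'\sim a}\mu_{a'}[E_a,C_{a'}].
\]
Passing to $e^{-\ii tG_a}C_ae^{\ii tG_a}$ removes the first term and preserves norms.
Hence
\[
  \norm{C_a(t)}\le\norm{C_a(0)}+2\sum_{a'\sim a}\int_0^t\norm{C_{a'}(s)}\dd s .
\]
Sum over $a$ and apply Gr\"onwall's inequality.
\end{proof}

\begin{lemma}[Short imaginary time]\label{lem:imag}
If $Q$ is a Pauli matrix supported on at most $\ell$ qubits and
$\abs{\re z}\le1/(4\Delta)$, then $\norm{e^{zH}Qe^{-zH}}\le2^\ell$.
\end{lemma}

\begin{proof}
Conjugation respects products, and unitary conjugation preserves norms. So we may
assume that $\ell=1$ and that $z$ is real. Expand
\[
  e^{zH}Qe^{-zH}=\sum_{j\ge0}\frac{z^j}{j!}\sum_{a_1,\dots,a_j}
  \lambda_{a_1}\cdots\lambda_{a_j}\,[E_{a_j},\dots[E_{a_1},Q]\dots].
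\]
A commutator here vanishes unless $E_{a_1}$ acts on the qubit of $Q$ and each later
term overlaps an earlier one. This leaves at most $\Delta^jj!$ commutators of order
$j$, each of norm at most $2^j$. The total is at most
$\sum_j(2\Delta\abs z)^j\le2$.
\end{proof}

\subsection{Three textbook facts}

\begin{fact}[Three-lines theorem]\label{fact:lines}
Let $r,b>0$, and let $F$ be an entire function that is bounded on $-r\le\re z\le b$.
If $\abs F\le M_-$ on $\re z=-r$ and $\abs F\le M_+$ on $\re z=b$, then
$\abs{F(0)}^{1+b/r}\le M_-^{b/r}M_+$.
\end{fact}

\begin{fact}[Hadamard test]\label{fact:test}
Apply a unitary $U$ to $\rho$, controlled on a qubit in the state $\lvert+\rangle$,
and measure $\sigma_x$ on that qubit. The outcome $\xi\in\{\pm1\}$ has mean
$\re\tr(\rho U)$.
\end{fact}

\begin{fact}[Product formula; see~\cite{Llo96}]\label{fact:trotter}
For real $t$ and an integer $\ell\ge1$, the product
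$(\prod_ae^{\ii t\mu_aE_a/\ell})^\ell$ is within $m^2t^2/\ell$ of $e^{\ii tG}$ in
operator norm.
\end{fact}

\section{Smoothing a spin flip}

\begin{definition}[Smoothed flips]
For each $c\in[m]$, fix a single-qubit Pauli matrix $P_c$ that anticommutes with
$E_c$. Let $\tau=1/(8\Delta^2)$, and define the Hermitian matrix
\[
  A_c=\E_s P_c(s),\qquad s\sim\mathcal N(0,\tau^2).
\]
\end{definition}

The next lemma says that imaginary-time evolution of $A_c$ can be carried out in real
time, and that $D$ sees little difference between $A_c$ and $P_c$.

\begin{lemma}[Properties of smoothed flips]\label{lem:smooth}
For every guess, every $c\in[m]$, and all real $t$ and $y$,
\begin{gather}
  A_c(t+\ii y)=e^{y^2/(2\tau^2)}\,\E_s\big[e^{\ii ys/\tau^2}P_c(t+s)\big],
  \label{eq:shift}\\
  \norm{[D,A_c]-[D,P_c]}\le\norm v_\infty . \label{eq:close}
\end{gather}
\end{lemma}

\begin{proof}
In an eigenbasis of $G$, evolution for time $z$ multiplies each matrix entry by
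$e^{\ii\omega z}$, where $\omega$ is a difference of two eigenvalues. Since
$\E e^{\ii us}=e^{-\tau^2u^2/2}$, both sides of~\eqref{eq:shift} multiply that entry
of $P_c$ by $e^{\ii\omega t-\omega y-\tau^2\omega^2/2}$.

For~\eqref{eq:close}, note that $[G,P_c]$ is a sum of at most $\Delta$ matrices, each
of norm at most $2$ and each supported within the support of one term. Thus
$\Lambda([G,P_c])\le4\Delta^2$. Apply Lemma~\ref{lem:real} inside
$P_c(s)-P_c=\ii\int_0^s[G,P_c](t)\dd t$, and then use Cauchy--Schwarz:
\[
  \Lambda(A_c-P_c)\le4\Delta^2\,\E\big[\abs se^{2\Delta\abs s}\big]
  \le4\Delta^2\tau\big(2e^{8\Delta^2\tau^2}\big)^{1/2}\le8\Delta^2\tau=1 .\qedhere
\]
\end{proof}

\section{Measuring the Gibbs state: one bit per copy}

Let $b=\beta/4$ and $w(z)=1/\cosh(z/\beta)$. For $z=t+\ii y$ in the strip
$\abs y\le b$,
\[
  \cos(1/4)\cosh(t/\beta)\le\re\cosh(z/\beta)\le\abs{\cosh(z/\beta)}\le\cosh(t/\beta).
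\]
So $w$ decays exponentially along the strip, and
\begin{equation}\label{eq:weight}
  \re w>0\text{ on the strip},\qquad
  \re w\ge\frac1\pi\text{ for }\abs z\le b,\qquad
  W:=\int_\R\abs{w(t+\ii b)}\dd t\le4\beta .
\end{equation}

\begin{definition}[Scores]
The \emph{scores} of a guess are the numbers
\[
  g_{ac}=\re\int_\R w(t+\ii b)\,
  \tr\big(\rho\,A_c(t+\ii b)^\dagger\,[E_a,A_c(t+\ii b)]\big)\dd t,
  \qquad a,c\in[m].
\]
\end{definition}

\begin{definition}[The measurement]\label{def:measure}
Given $\mu$, $a$, and $c$, independently draw $t$ with density $\abs{w(t+\ii b)}/W$
and $s,s'\sim\mathcal N(0,\tau^2)$. Form the phase
$\theta=e^{\ii b(s-s')/\tau^2}\,w(t+\ii b)/\abs{w(t+\ii b)}$. By a fair coin, let $U$
be one of the unitaries
\[
  \theta\,P_c(t+s')\,E_a\,P_c(t+s)\qquad\text{and}\qquad
  -\theta\,P_c(t+s')\,P_c(t+s)\,E_a .
\]
Run the Hadamard test for $U$ on a fresh copy of $\rho$, and return the outcome $\xi$.
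\end{definition}

\begin{lemma}[The bit is unbiased]\label{lem:bit}
We have $\E\xi=g_{ac}/L$, where $L=2We^{b^2/\tau^2}\le8\beta e^{4\Delta^4\beta^2}$.
\end{lemma}

\begin{proof}
Substituting~\eqref{eq:shift} for both occurrences of $A_c$ gives
\[
  g_{ac}=We^{b^2/\tau^2}\,\E\re\Big(\theta\tr\big(\rho\,P_c(t+s')\,[E_a,P_c(t+s)]\big)\Big)
  =L\,\E\re\tr(\rho U).
\]
Now apply Fact~\ref{fact:test}.
\end{proof}

\section{Algorithm and analysis}

\begin{problem}[Hamiltonian learning]\label{prob:main}
Let $H$ be as in Definition~\ref{def:ham}. The input consists of the terms $E_a$,
numbers $\beta>0$ and $\eps,\delta\in(0,1/2]$, and copies of
$\rho=e^{-\beta H}/Z$.\footnote{That $\eps$ and $\delta$ are bounded away from $1$ is
implicit in~\cite{BLMT24}. Any constant below $1$ can replace $1/2$.} The output must
be a vector $\hat\lambda$ that satisfies $\norm{\hat\lambda-\lambda}_\infty\le\eps$
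with probability at least $1-\delta$.
\end{problem}

\begin{theorem}[Learning with one bit per copy]\label{thm:main}
There is a constant $C=C(k,d)$ such that Problem~\ref{prob:main} can be solved with
at most
\[
  N=\frac{Cm^6e^{C\beta^2}}{\beta^2\eps^2}\log\frac1\delta
\]
copies of $\rho$, using $\poly(N)$ quantum gates and classical operations.
\end{theorem}

\paragraph{Presenting the algorithm.}
Let $K=4^{k\Delta}(2\Delta+1)$, and let $\gamma$ be the largest integer power of two
such that
\begin{equation}\label{eq:gamma}
  \gamma\le\frac{\beta}{128\,m^3}\,e^{-4\Delta^4\beta^2}K^{-2\Delta\beta}.
\end{equation}

\begin{algorithm}[Learning by single-coordinate steps]\label{alg:main}\mbox{}
\begin{description}
\item[Input:] An instance of Problem~\ref{prob:main}.
\item[Operation:] A \emph{run} starts from $\mu=0$ and has
$T=\lceil8/(\gamma\eps)^2\rceil$ rounds. In round $j=1,\dots,T$:
\begin{enumerate}
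\item Choose $a,c\in[m]$ independently and uniformly.
\item Obtain $\xi\in\{\pm1\}$ from the measurement in Definition~\ref{def:measure}.
\item Add $\eta_j\xi$ to $\mu_a$, where $\eta_j=1/(\gamma(j+1))$, and clip the result
to $[-1,1]$.
\end{enumerate}
\item[Output:] The coordinatewise median of the final guesses of
$\lceil8\log(1/\delta)\rceil$ independent runs.
\end{description}
\end{algorithm}

\paragraph{Analyzing the algorithm.}
We need two lemmas, which are proved in Sections~\ref{sec:pos} and~\ref{sec:ident}.
By the first, no choice of $c$ pushes the guess in the wrong direction on average. By
the second, some choice makes real progress.

\begin{lemma}[Positivity]\label{lem:pos}
For every guess and every $c\in[m]$, we have
$\sum_av_ag_{ac}\ge b^2\norm{[D,A_c]}_\rho^2$.
\end{lemma}

\begin{lemma}[Identifiability]\label{lem:ident}
For every guess, if $\abs{v_c}=\norm v_\infty$, then
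$\norm{[D,A_c]}_\rho\ge K^{-\Delta\beta}\norm v_\infty$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Convergence.} Suppose for now that the measurements are exact, and condition on
the guess at the start of a round. Lemmas~\ref{lem:bit}, \ref{lem:pos},
and~\ref{lem:ident}, together with $\norm v_\infty^2\ge\norm v_2^2/m$, give
\[
  \E[v_a\xi]=\frac1{Lm^2}\sum_c\sum_av_ag_{ac}
  \ge\frac{b^2K^{-2\Delta\beta}}{Lm^2}\norm v_\infty^2\ge\gamma\norm v_2^2 .
\]
The step changes $\norm v_2^2$ by $-2\eta_jv_a\xi+\eta_j^2$, and clipping cannot
increase it. So if $u_j$ is the expectation of $\norm v_2^2$ after $j-1$ rounds, then
\[
  u_{j+1}\le(1-2\gamma\eta_j)u_j+\eta_j^2,\qquad\text{and hence}\qquad
  j(j+1)u_{j+1}\le(j-1)j\,u_j+\gamma^{-2}.
\]
Summing over $j\le T$ yields $u_{T+1}\le1/(\gamma^2(T+1))\le\eps^2/8$. By Markov's
inequality, a run ends with $\norm v_2\le\eps$ except with probability $1/8$.

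\emph{Implementation.} The guess is determined by the past pairs $(a,\xi)$, and its
entries are rationals with $O(T)$ bits. It is enough to produce each new pair to
within $1/(8T)$ in total variation, since a run then fails with probability at most
$1/4$. Note that $m$, $\beta$, and $1/\beta$ are all $O(T)$. The times $t,s,s'$ have
explicit densities with exponentially decaying tails, and $U$ is
$O(m+\beta+1/\beta)$-Lipschitz in them. So we may cut them off at $\poly(T)$ and draw
them from a grid of mesh $1/\poly(T)$. The unitary $U$ is a product of a phase, three
Pauli matrices, and four evolutions under the known Hamiltonian $G$. By
Fact~\ref{fact:trotter}, controlled-$U$ can be applied to accuracy $1/\poly(T)$ with
$\poly(T)$ gates. A run therefore takes time $\poly(T)$.

\emph{Amplification.} By Hoeffding's inequality, more than half of $R$ runs succeed
except with probability $e^{-R/8}$, which is at most $\delta$ for our choice of $R$.
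In that event every coordinate of the median is within $\eps$ of the truth. The
number of copies is $RT$, and by~\eqref{eq:gamma} this is at most $N$ for a suitable
$C$.
\end{proof}

\paragraph{Recovering the original statement.}
What remains is to compare parameters.

\begin{corollary}[The main theorem of~\cite{BLMT24}]\label{cor:blmt}
There is a constant $f=f(k,d)>0$ such that Problem~\ref{prob:main} can be solved with
\[
  O\Big(m^6(1/\eps)^{e^{f\beta}}\log\frac m\delta
  +\frac f{\beta^2\eps^2}\log\frac m\delta\Big)
\]
copies of $\rho$, in time
\[
  \poly\big(m,\log(1/\delta)\big)\cdot(1/\eps)^{e^{f\beta}}
  +\frac{fm}{\beta^2\eps^2}\log\frac m\delta .
\]
\end{corollary}

\begin{proof}
The second term of each bound is the high-temperature theorem of~\cite{HKT22}: there
is a $\beta_0=\beta_0(k,d)>0$ such that, for $\beta<\beta_0$, the problem can be solved
with $O(\log(m/\delta)/(\beta\eps)^2)$ copies in time
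$O(m\log(m/\delta)/(\beta\eps)^2)$.

For $\beta\ge\beta_0$ we use Theorem~\ref{thm:main}. Since $\eps\le1/2$, we have
$e^{C\beta^2}\le(1/\eps)^{2C\beta^2}$, and so
$N=O(m^6(1/\eps)^{2+2C\beta^2}\log(1/\delta))$. In both $N$ and $\poly(N)$, the exponent
of $1/\eps$ is thus at most $C'\beta^2$ for some $C'=C'(k,d)$. This is at most
$e^{f\beta}$ once $f^2\ge2C'$.
\end{proof}

\section{A proof of positivity
(\texorpdfstring{Lemma~\ref{lem:pos}}{Lemma 5.4})}\label{sec:pos}

\begin{proof}[Proof of Lemma~\ref{lem:pos}]
Write $A=A_c$ and $z=t+\ii y$. Consider the entire function
\[
  \Phi(z)=\rho^{1/4}e^{-\ii zH}A(z)\,e^{\ii zH}\rho^{1/4},\qquad\text{with}\qquad
  \Phi'(z)=-\ii\,\rho^{1/4}e^{-\ii zH}[D,A(z)]\,e^{\ii zH}\rho^{1/4},
\]
and, for $\abs y\le b$, set
\[
  q(z)=\ii\tr\big(\Phi(z)^\dagger\Phi'(z)\big),\qquad
  J(y)=\int_\R w(t+\ii y)\,q(t+\ii y)\dd t .
\]
The entries of $\Phi$ are finite linear combinations of exponentials $e^{\ii\omega z}$
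with $\omega$ real. So $\Phi$ and its derivatives are bounded on the strip, while $w$
and $w'$ decay exponentially. In particular, $J$ is well defined and may be
differentiated under the integral.

\emph{On the boundary.} For $y=b=\beta/4$, we have
$\rho^{1/4}e^{-\ii zH}=Z^{-1/4}e^{-\ii tH}$ and
$e^{\ii zH}\rho^{1/4}=Z^{1/4}\rho^{1/2}e^{\ii tH}$. The scalars and the unitaries cancel
in $q$, leaving $q(z)=\tr(\rho A(z)^\dagger[D,A(z)])$. Therefore
\[
  \re J(b)=\sum_av_ag_{ac}.
\]
Because $A$ is Hermitian, $\Phi(\bar z)=\Phi(z)^\dagger$ and
$\Phi'(\bar z)=\Phi'(z)^\dagger$. Hence $q(\bar z)=-\overline{q(z)}$. As
$w(\bar z)=\overline{w(z)}$, it follows that $J(b)-J(-b)=2\re J(b)$.

\emph{In the interior.} Since $\partial_t\Phi=\Phi'$ and $\partial_y\Phi=\ii\Phi'$,
\[
  \partial_yq=\norm{\Phi'}_F^2-\tr(\Phi^\dagger\Phi''),\qquad
  \ii\,\partial_tq=-\norm{\Phi'}_F^2-\tr(\Phi^\dagger\Phi'').
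\]
Also $(\partial_y-\ii\partial_t)w=0$, so
$(\partial_y-\ii\partial_t)(wq)=2w\norm{\Phi'}_F^2$. Integrate this over the strip. The
$t$-derivative contributes nothing, and the $y$-derivative contributes $J(b)-J(-b)$.
Taking real parts, we obtain
\begin{equation}\label{eq:green}
  \sum_av_ag_{ac}=\int_{-b}^b\int_\R\re w(z)\,\norm{\Phi'(z)}_F^2\dd t\dd y .
\end{equation}

By~\eqref{eq:weight}, the right side is at least $b^2$ times the average of
$\norm{\Phi'}_F^2$ over the disc $\abs z\le b$. The average of $\Phi'$ over this disc is
$\Phi'(0)$. So by convexity the right side is at least
$b^2\norm{\Phi'(0)}_F^2=b^2\norm{[D,A]}_\rho^2$.
\end{proof}

\section{A proof of identifiability
(\texorpdfstring{Lemma~\ref{lem:ident}}{Lemma 5.5})}\label{sec:ident}

\begin{proof}[Proof of Lemma~\ref{lem:ident}]
We may assume $v\ne0$. Write $P=P_c$ and $X=[D,A_c]$. At most $\Delta$ terms act on the
qubit of $P$, and $E_c$ is one of them. Let $S$ be the union of their supports, so that
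$\abs S\le k\Delta$. By~\eqref{eq:close}, $\norm X\le(2\Delta+1)\norm v_\infty$.

\emph{Isolating the coefficient.} We have
\[
  [D,P]\,PE_c=2\sum_{a\,:\,E_aP=-PE_a}v_aE_aE_c .
\]
The summand $a=c$ contributes $2v_cI$. Since the terms are distinct, every other
summand is a multiple of a non-identity Pauli matrix supported in $S$, which
anticommutes with exactly half of the Pauli matrices supported in $S$. Averaging over
a uniformly random Pauli matrix $Q$ supported in $S$ therefore gives
\[
  \E_Q\,Q\,[D,P]\,PE_c\,Q=2v_cI .
\]
Take the trace against $\rho$ and replace $[D,P]$ by $X$. By~\eqref{eq:close}, the
replacement changes the value by at most $\norm v_\infty=\abs{v_c}$. So there are Pauli
matrices $Q$ and $Q'$ supported in $S$, with $Q'$ equal to $PE_cQ$ up to a phase, such
that
\[
  \abs{\tr(\rho\,QXQ')}\ge\norm v_\infty .
\]

\emph{Inserting the thermal weights.} Let $r=1/(4\Delta)$ and
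\[
  F(z)=\tr\big(\rho\cdot e^{zH}Qe^{-zH}\cdot X\cdot e^{-zH}Q'e^{zH}\big).
\]
This function is entire and bounded on vertical strips, and
$\abs{F(0)}\ge\norm v_\infty$. On the line $\re z=-r$, Lemma~\ref{lem:imag} gives
\[
  \abs{F(z)}\le4^{k\Delta}\norm X\le K\norm v_\infty .
\]
On the line $\re z=b$, we regroup the trace as
$\tr(e^{zH}\rho e^{zH}\cdot Q\cdot e^{-zH}Xe^{-zH}\cdot Q')$ and use Cauchy--Schwarz:
\[
  \abs{F(z)}\le\norm{e^{bH}\rho e^{bH}}_F\,\norm{e^{-bH}Xe^{-bH}}_F
  =Z^{-1/2}\cdot Z^{1/2}\norm X_\rho=\norm X_\rho .
\]
Since $b/r=\Delta\beta$, Fact~\ref{fact:lines} gives
$\norm v_\infty^{1+\Delta\beta}\le(K\norm v_\infty)^{\Delta\beta}\norm X_\rho$, which is
the claim.
\end{proof}

\end{document}
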